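# Few Forward and Backward Passes Reach the Semidefinite Verification Bound and, on Random Widenings of Any ReLU Network, Cannot Beat It

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable neural network verifiers are built from forward and backward passes, while some of the tightest rely on semidefinite programming (SDP). We ask how tight a verifier can be if it accesses the weights through few matrix-vector products but otherwise has unlimited computing power. For every ReLU network with $n$ neurons and depth $L$, we compute the basic SDP bound (without hidden-layer bounds) in $\mathrm{poly}(L/\delta)\log^2 n$ passes and $O(n)$ memory. The algorithm is randomized, and its error is $\delta$ times the spectral Lipschitz bound.

We then prove a barrier at the same value, with no complexity assumption. Fix any ReLU network and replace each neuron by $N$ neurons acting in a random orthonormal basis. As $N$ grows, a sound verifier making $N^{1/7}$ passes improves on the SDP bound by a constant with probability at most its own error probability plus $o(1)$. The same holds for fixed-depth networks with square, doubly centered Gaussian layers, constant biases and an averaging output. For widenings of one-hidden-layer networks whose optimal attack has nonzero margins, the exactness condition of Dvijotham et al. is necessary and sufficient for arbitrarily tight verification in polylogarithmically many passes.

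## 1 INTRODUCTION

A verifier bounds the worst violation of a specification over a set of inputs. Computing this violation exactly is NP-hard [Katz et al., 2017], so large networks are verified through relaxations. The SDP relaxation of Raghunathan et al. [2018] is often tight even on networks that were not trained for it, but general-purpose solvers handle only small instances.

Dvijotham et al. [2019] sought the tightness of the SDP at a cost measured in forward and backward passes. They gave sufficient conditions for the relaxation to be exact, and obtained a fast algorithm by weakening it through diagonal dominance. Their work raises two questions. Must tightness be sacrificed to keep the number of passes small? And is the SDP the right target, or could another method do better with the same budget?

We answer the first question for all networks and the second for a class of wide random networks. Polylogarithmically many passes suffice to approach the SDP bound. On that class, going below the bound by any constant takes polynomially many passes.

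### 1.1 Related work

Dathathri et al. [2020] solve the verification SDP using passes and linear memory. Other recent work develops cheaper surrogates [Maleki et al., 2026, Chiu et al., 2026]. We know of no earlier bound on the total number of passes that is polylogarithmic in the width and polynomial in the depth. Our algorithm uses the sketched matrix multiplicative weights method of Arora and Kale [2016]. It enforces constraints only in aggregate and then repairs the solution, as Brandão et al. [2022] do for Max-Cut. The new step is a repair whose error adds up across layers instead of multiplying.

Exactness of the SDP has been studied further by Zhang [2020] and Azuma et al. [2025]. Salman et al. [2019] identify a barrier for single-neuron linear relaxations. These results concern particular relaxations. Worst-case optimality of SDPs among all polynomial-time algorithms is known for constraint satisfaction, given the hardness of unique games [Raghavendra, 2008]. Wang et al. [2022] connect results of this kind to Lipschitz estimation for two-layer networks. Our lower bound concerns restricted access to the weights. It is unconditional, applies at any fixed depth, and holds on typical instances.

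The closest idea to our lower bound is the quiet planting of Bandeira et al. [2020, 2021]. They hide a solution in the eigenvectors of a random matrix and give low-degree evidence that spectral certificates cannot be improved. We plant an entire SDP solution across a nonlinear network, and prove indistinguishability against adaptive queries. Related query bounds include those of Simchowitz et al. [2018] for principal components and Celentano et al. [2020] for a fixed number of first-order iterations. The view of a quadratic relaxation as exact for an enlarged system goes back at least to Megretski and Treil [1993].

### 1.2 Contributions

**A barrier at the SDP value.** Consider block-structured ensembles of fixed depth that are rotation invariant and have no spectral outliers. On these, $N^{1/7}$ passes cannot soundly improve the SDP bound by a constant (Theorem 1). Every ReLU network generates such an ensemble with the same SDP value.

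**Characterizing tight verification.** Random widenings of a one-hidden-layer network can be verified to arbitrary accuracy in few passes if and only if the SDP is exact for that network. Centered Gaussian networks with zero biases cannot be so verified over the cube, at any fixed depth (Theorem 2).

**An algorithm that attains the barrier.** The basic SDP bound of every ReLU network can be approximated in $\mathrm{poly}(L/\delta)\log^2 n$ passes, with error $\delta$ relative to the spectral Lipschitz bound (Theorem 3).

## 2 PROBLEM FORMULATION AND SETUP

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. The diagonal matrix with diagonal $v$ is $[v]$. The all-ones vector is $\mathbf 1$, and $\Pi$ is the projection onto $\mathbf 1^\perp\subset\mathbb R^N$. The group of orthogonal $N\times N$ matrices fixing $\mathbf 1$ is $\mathcal O$. "With high probability" means with probability $1-o(1)$ as $N\to\infty$. Symbols introduced in an appendix are local to it.

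**Verification problem.** A network computes
$$z_k=W_kx_{k-1}+b_k,\qquad x_k=\mathrm{ReLU}(z_k)\quad(k=1,\dots,L),\qquad \phi(x_0)=c^Tx_L .$$
It has $n$ neurons, counting inputs. Given a center $\bar x_0$ and a vector of radii $\epsilon>0$, we want an upper bound on
$$\mathrm{OPT}=\max\{\phi(x_0):|x_0-\bar x_0|\le\epsilon\}.$$
The natural scale is the spectral Lipschitz bound $\Lambda=\|c\|\,\|\epsilon\|\prod_k\|W_k\|$, which satisfies $\mathrm{OPT}\le\phi(\bar x_0)+\Lambda$.

### 2.1 The semidefinite relaxation

Let $X_0,\dots,X_L$ be square-integrable random vectors, and put $Z_k=W_kX_{k-1}+b_k$. We define $\mathrm{SDP}$ as the maximum of $\mathbb E\,c^TX_L$ subject to
$$\mathbb E(X_{0,j}-\bar x_{0,j})^2\le\epsilon_j^2\tag{1}$$
for every input $j$, and
$$\mathbb EX\ge0,\qquad \mathbb E(X-Z)\ge0,\qquad \mathbb E[X(X-Z)]=0\tag{2}$$
for the pair $(Z,X)$ of every hidden neuron. Only first and second moments appear, so this is a semidefinite program. It is the relaxation of Raghunathan et al. [2018] without hidden-layer bounds. The exactness certificates of Dvijotham et al. [2019] do not use those bounds either.

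### 2.2 Verifiers and passes

A *verifier* is given the layer sizes, the biases, $c$, the box, and the singular values of each $W_k$. In one *pass* it multiplies one vector by each $W_k$ and one by each $W_k^T$. It may choose these vectors adaptively, use randomness, and compute without limit on exact real numbers. It then outputs a number $B$. The verifier is *$\beta$-sound* if, on every network, $B\ge\mathrm{OPT}$ with probability at least $1-\beta$.

The model includes gradient methods on Lagrangians, Lanczos iterations, low-rank SDP solvers, and branching over such subroutines. It excludes products with entrywise transforms such as $|W_k|$, which interval propagation and the algorithm of Dvijotham et al. use.

## 3 OPTIMALITY OF THE RELAXATION

### 3.1 Random widenings

We start with the main example.

**Definition 3.1 (Random widening).** Fix a network, called the *template*, with scalar weights $w_{ij}$. Replace each neuron $i$, including each input, by a block of $N$ neurons with the same bias or input interval. Give each neuron in output block $i$ the weight $c_i/N$. Draw independent uniform $U_i\in\mathcal O$, and connect block $j$ to block $i$ by the matrix $w_{ij}U_i^TU_j$.

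On inputs that are constant within blocks, a widening computes the same function as its template. It also has the same depth, singular values (up to multiplicity), $\Lambda$ and SDP value.

### 3.2 Extension to other ensembles

A *blocked network* has layers divided into blocks of size $N$. Its biases, input intervals and output weights $c_i/N$ are constant on blocks, and its weight blocks satisfy
$$W_{ij}\mathbf 1=W_{ij}^T\mathbf 1=w_{ij}\mathbf 1 .$$
The depth, the number of blocks and all these scalars stay fixed as $N$ grows. Let $W$ be the square matrix containing all the blocks $W_{ij}$, with zero rows for inputs. For $U=(U_i)$ with $U_i\in\mathcal O$, let $W^U$ have blocks $U_i^TW_{ij}U_j$.

**Definition 3.2 (Regular ensemble).** A sequence of random blocked networks is *regular* if the following hold.

1. *Invariance.* For each fixed $U$, the matrices $W^U$ and $W$ have the same distribution.
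2. *No outliers.* With high probability $\|W\|$ is at most a constant. Moreover, for all coefficients $\theta$ and all $\eta>0$ there is $\alpha>0$ such that, with high probability, the quadratic form
$$H_\theta(x)=\sum_{\text{blocks }i}\theta_{i1}\|x_i\|^2+\theta_{i2}\langle x_i,(Wx)_i\rangle+\theta_{i3}\|(Wx)_i\|^2$$
has at least $\alpha N$ eigenvalues within $\eta$ of its largest.

The forms $H_\theta$ include the Hessians of the Lagrangian with blockwise constant multipliers.

Random widenings are regular. So are *centered Gaussian networks*, which have one block per layer and $W_k=\sigma\,\Pi G_k\Pi/\sqrt N$. Here $\sigma>0$ is fixed and the $G_k$ have independent standard Gaussian entries. Both facts are checked in Appendix C.1.

Let $\overline{\mathrm{SDP}}\ge\mathrm{SDP}$ be the value obtained when (1) and (2) are imposed only after averaging over each block.

**Theorem 1.** Fix a regular ensemble and $\delta>0$. Every $\beta$-sound verifier that makes at most $N^{1/7}$ passes satisfies
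$$\Pr[B<\mathrm{SDP}-\delta]\le\Pr[B<\overline{\mathrm{SDP}}-\delta]\le\beta+o(1).$$

*Proof.* See Appendix C.2. ∎

**Interpretation.** Each neuron of an SDP solution, taken alone, has moments that a true ReLU can approximate. Rotating each block separately turns these local realizations into one approximate execution of the whole network. The rotations can be sampled so that few products cannot distinguish them from uniform ones. A verifier therefore cannot rule out an attack that nearly attains the SDP value. Some limit on passes is necessary, since $O(N)$ passes reveal every weight.

### 3.3 Conditions for tight verification

Call an ensemble *easy* if, for all $\delta,\beta>0$, some $\beta$-sound verifier with $O(\log^2N)$ passes always returns $B\le\mathrm{OPT}+\delta$. Call it *hard* if there is $\delta_0>0$ such that every $\beta$-sound verifier with at most $N^{1/7}$ passes has $\Pr[B\le\mathrm{OPT}+\delta_0]\le\beta+o(1)$.

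**Theorem 2.**

(a) If a template of any depth has $\mathrm{SDP}=\mathrm{OPT}$, its random widenings are easy.

(b) If a template with one hidden layer has $\mathrm{SDP}>\mathrm{OPT}$, its random widenings are hard.

(c) Suppose a template with one hidden layer has a global maximizer $x^*$ with margins $s=|W_1x^*+b_1|>0$ and gradient $g=\nabla\phi(x^*)$. Its random widenings are easy if
$$\Big[\frac{|g|}{\epsilon}\Big]-W_1^T\Big[\frac{\max(c,0)}{2s}\Big]W_1\succeq0,\tag{3}$$
and hard otherwise.

(d) For every fixed $L\ge1$, centered Gaussian networks with zero biases, box $[-1,1]^N$ and output $\mathbf 1^Tx_L/N$ are hard.

*Proof.* See Appendix C.3. ∎

**Interpretation.** Condition (3) was introduced by Dvijotham et al. [2019] as a sufficient condition for one relaxation to be exact. On these ensembles it decides whether any verifier with few passes can be arbitrarily tight.

## 4 EFFICIENT COMPUTATION OF THE RELAXATION

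**Theorem 3.** Let $\delta,\beta\in(0,1/2)$. There is a verifier that, on every ReLU network, always returns $B\le\mathrm{SDP}+\delta\Lambda$, and returns $B\ge\mathrm{SDP}$ with probability at least $1-\beta$. It makes
$$\mathrm{poly}(L/\delta)\,\log^2 n\,\log(1/\beta)$$
passes, stores $O(n)$ numbers, and performs $O(n)$ further operations per pass.

*Proof.* See Appendix D. ∎

### 4.1 ReLU as a Lipschitz constraint

Put $A=2X-Z$, which stands for $|Z|$. Then (2) says that $\mathbb EA\ge|\mathbb EZ|$ and $\|A\|_{\mathbb E}=\|Z\|_{\mathbb E}$. Weakening the equality to $\le$ leaves the SDP value unchanged, and the weakened constraints are equivalent to
$$\big\|A-|t|\big\|_{\mathbb E}\le\|Z-t\|_{\mathbb E}\qquad\text{for all }t\in\mathbb R .\tag{4}$$
This form has two uses. Lipschitz extension carries a correction through later layers without amplifying it. Also, it suffices to test values of $t$ near $\mathbb EZ$, which keeps the multipliers bounded however large the biases are.

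### 4.2 The algorithm

The algorithm maintains a quadratic form $H$ in a constant coordinate and the activations. Each round has three steps.

1. Approximate the moment matrix proportional to $e^H$ by Gaussian sampling.
2. If the sample violates the constraints by much in total, add a multiple of the violated constraints to $H$.
3. Otherwise, record a value slightly above the sample's objective, and add a multiple of the constraint that the objective reaches this value.

The output is the largest recorded value. The form $H$ is described by $O(n)$ coefficients, and multiplying a vector by it costs $O(1)$ passes.

## 5 CONCLUSIONS

On regular ensembles, the SDP value is a threshold in the cost of verification. Any bound a constant above it takes $O(\log^2N)$ passes, and any bound a constant below it takes more than $N^{1/7}$.

The results are asymptotic. The polynomial in Theorem 3 is large, and we report no experiments. Theorem 1 does not cover entrywise operations on the weights, or ensembles with spectral outliers. It would be interesting to cover these cases and to determine whether the true lower bound is linear in $N$.

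# Appendix

## A The constraints of a single neuron

Call $A$ *admissible* for $Z$ if $\mathbb EA\ge|\mathbb EZ|$ and $\|A\|_{\mathbb E}\le\|Z\|_{\mathbb E}$.

**Lemma 4.**

(a) Admissibility is equivalent to (4). It implies $\|X-\mathrm{ReLU}(t)\|_{\mathbb E}\le\|Z-t\|_{\mathbb E}$ for $X=(A+Z)/2$ and all $t$.

(b) If $A$ is admissible for $Z$, then every $Z'$ has an admissible $A'$ with $\|A'-A\|_{\mathbb E}\le\|Z'-Z\|_{\mathbb E}$.

(c) Replacing (2) by admissibility of $2X-Z$ does not change $\mathrm{SDP}$.

*Proof.* (a) The squares of the two sides of (4) differ by $\mathbb EA^2-\mathbb EZ^2-2(|t|\,\mathbb EA-t\,\mathbb EZ)$. This is nonpositive for all $t$ exactly when $A$ is admissible. The second claim follows from the triangle inequality.

(b) Kirszbraun's theorem [1934] states that a 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Work in the span of $1,Z,A,Z'$. By (a), the map sending $Z$ to $A$ and each constant $t$ to $|t|$ is 1-Lipschitz. Let $A'$ be the value of an extension at $Z'$.

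(c) Add to each $X$ an independent centered variable of variance $-\mathbb E[X(X-Z)]\ge0$. This restores the equality. The resulting noise in the next layer's $Z$ is centered and independent of that layer's $X$, so it affects no constraint there. ∎

**Lemma 5.** Let $Z$ have mean $m$ and standard deviation $\sigma$, and let $K\ge1$. Suppose $v\ge0$ satisfies $\|A-|t|\|_{\mathbb E}^2\le\|Z-t\|_{\mathbb E}^2+v$ whenever $|t-m|\le K\sigma$. Then some admissible $A'$ has $\|A'-A\|_{\mathbb E}\le\sigma/K+3\sqrt v$.

*Proof.* By symmetry assume $m\ge0$. Let $\Delta=\mathbb EA-m$, and let $f$ be the standard deviation of $A$. Admissibility means $\Delta\ge0$ and $\Delta^2+2\Delta m+f^2\le\sigma^2$. For $t\ge0$ in the window, the hypothesis reads
$$\Delta^2+2\Delta(m-t)+f^2\le\sigma^2+v .$$
In particular $\Delta^2+f^2\le\sigma^2+v$.

Suppose $\Delta>0$ and $m\le K\sigma$. Taking $t=0$ shows that $A'=m+\frac{\sigma^2}{\sigma^2+v}(A-m)$ is admissible. Its distance from $A$ is at most $v/\sqrt{\sigma^2+v}\le\sqrt v$.

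Otherwise $t=m-K\sigma\,\mathrm{sgn}\,\Delta$ is nonnegative, and it gives $2K\sigma|\Delta|\le\sigma^2+v$. So $|\Delta|\le\sigma/K$ if $v<\sigma^2$, while $|\Delta|\le\sqrt{2v}$ if $v\ge\sigma^2$. Shift $A$ to have mean $m$, and shrink its standard deviation to $\min(f,\sigma)$. The result is admissible and lies within $|\Delta|+\sqrt v$ of $A$. ∎

**Lemma 6.** If $(Z,X)$ satisfies (2), its first and second moments are limits of those of finitely supported distributions on the graph of ReLU. The first two moments of a variable satisfying (1) are attained by a distribution on at most two points of its input interval.

*Proof.* The variables $P=X$ and $Q=X-Z$ are orthogonal. By Bessel's inequality, $\pi_+=(\mathbb EP)^2/\mathbb EP^2$ and $\pi_-=(\mathbb EQ)^2/\mathbb EQ^2$ sum to at most 1, where $0/0=0$. Put mass $\pi_+$ at $z=\mathbb EP^2/\mathbb EP$, mass $\pi_-$ at $z=-\mathbb EQ^2/\mathbb EQ$, and the rest at 0, omitting atoms of mass zero.

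This matches all the moments unless $P$ or $Q$ is nonzero with mean zero. If this happens for $P$, mix in mass $\mathbb EP^2/M^2$ at $z=M$ and let $M\to\infty$. Treat $Q$ in the same way at $z=-M$.

For an input, take the distribution on the two endpoints with the required mean. By (1) its variance is at least the required one, so we can shrink it toward its mean. ∎

## B Hiding a signal in random rotations

**Lemma 7.** Fix $\eta\in(0,1/2)$ and finitely many finitely supported distributions $\nu_i$ on $\mathbb R^2$ with mean 0 and covariance $I$. For each $N$, let $V_i\in\mathbb R^{N\times2}$ be centered and jointly Gaussian, with joint covariance $\Sigma_V$ of norm $O(1)$. Suppose each $V_i$ is a nondegenerate Gaussian on $(\mathbf 1^\perp)^2$ with $\mathbb EV_i^TV_i=NI$.

Then one can sample, jointly with $V$, matrices $U_i\in\mathcal O$ and matrices $\Omega_i\in\mathbb R^{N\times2}$ with independent rows of law $\nu_i$, such that:

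(a) With high probability, $\|U_i^TV_i-\Omega_i\|_F\le3\sqrt{\eta N}$ for all $i$.

(b) Consider any algorithm that sees only $O(N^{1/7})$ adaptively chosen products with the $U_i$ and $U_i^T$. Its transcript is within total variation $o(1)$ of its transcript for independent uniform $U_i$.

Constants in this appendix may depend on $\eta$, the $\nu_i$ and the bound on $\|\Sigma_V\|$. We use
$$d=N^{1/7}\log N,\qquad D_0=d\log N,\qquad D=d\log^2N,\qquad \lambda=1/(D^3\log N).$$
Write $\gamma$ for the standard Gaussian density and $\gamma_\eta$ for the one with covariance $\eta I$.

### B.1 Construction

A *frame* is a matrix $F\in\mathbb R^{N\times2}$ with $\mathbf 1^TF=0$ and $F^TF=NI$. Let $\hat M=\Pi M(M^T\Pi M/N)^{-1/2}$, or a fixed frame if the inverse does not exist. Independently for each $i$, and independently of $V$, draw $\Omega_i$ and set
$$F_i=\hat\Omega_iC_i+\Theta_i(I-C_i^TC_i)^{1/2}.$$
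Here $\Theta_i$ is a uniform frame orthogonal to $\hat\Omega_i$, and $C_i$ is uniform in the ball of radius $1/N$ around $\sqrt{1-\eta}\,I$ in $\mathbb R^{2\times2}$. Finally, choose $U_i\in\mathcal O$ uniformly subject to $U_i^T\hat V_i=F_i$. We call this the *planted* law, and independent uniform $U_i$ the *null* law.

We have $\|F_i-\hat\Omega_i\|_F^2\le4\eta N+O(1)$. With high probability, $\|\hat V_i-V_i\|_F$ and $\|\hat\Omega_i-\Omega_i\|_F$ are $o(\sqrt N)$. This proves (a).

A uniform frame has the same representation as $F_i$, with $C_i$ having a positive density on $\{\|C\|<1\}$. Hence $F_i$ has a density $f_i$ relative to the uniform frame. Given $V$, the planted law has density $\prod_if_i(U_i^T\hat V_i)$ relative to the null law.

### B.2 The likelihood ratio

Fix the algorithm's random choices. Its transcript reveals each $U_i$ on a subspace of $\mathbf 1^\perp$ of dimension $d_i\le d$. Let $Q_i\in\mathbb R^{N\times d_i}$ be an orthonormal basis of this subspace.

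Under the null law and given the transcript, the $U_i$ are independent and uniform subject to the values $U_iQ_i$. This follows by induction on the queries, since each query is determined by earlier answers. Thus $U_i^T\hat V_i$ is a uniform frame conditioned on its projection $Q_i^TU_i^T\hat V_i$. The likelihood ratio of the transcript is therefore
$$\mathcal L=\mathbb E_V\prod_ir_i(Q_i^TU_i^T\hat V_i),\tag{5}$$
where $r_i$ is the density of $Q_i^TF_i$ divided by the corresponding density for a uniform frame. Since each $V_i$ is nondegenerate, the choice of versions of these densities does not matter.

The total variation distance is the null expectation of $(1-\mathcal L)_+$. It suffices to show that $\mathcal L\ge1-o(1)$ with high null probability.

### B.3 Removing the light rows

Fix one block and drop its index, writing $d'=d_i$. Let $J$ be the set of *heavy* rows of $Q$, those with squared norm above $\lambda$. Then $|J|\le d/\lambda$.

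Let $\rho$ be the density, relative to $\gamma$ on $\mathbb R^2$, of $\sqrt{1-\eta}\,\omega+\sqrt\eta\,\xi$, where $\omega\sim\nu$ and $\xi$ is an independent standard Gaussian. For a standard Gaussian $\Xi\in\mathbb R^{N\times2}$ with rows $\Xi_j$, define
$$q(w)=\mathbb E\Big[\prod_{j\in J}\rho(\Xi_j)\ \Big|\ Q^T\Xi=w\Big].$$

**Claim.** Uniformly in $Q$, if $\|w\|_F^2\le D_0$ and $\|w'-w\|_F=O(N^{-1/3}\sqrt D)$, then
$$r(w')\ge(1-o(1))\,q(w)\qquad\text{and}\qquad q(w)\le e^{O(D_0)}.\tag{6}$$

*Proof.* Let $p(w)=\mathbb E\,\gamma_\eta(w-\sqrt{1-\eta}\,Q^T\Omega)$. Define $p_J$ in the same way after replacing the rows of $\Omega$ outside $J$ by standard Gaussians. Then $p_J=q\gamma$. Jensen's inequality and the bound $\gamma_\eta\le\eta^{-d}$ give
$$e^{-O(D_0)}\le p_J(w)\le\eta^{-d}.\tag{7}$$
This proves the second part of (6).

*Step 1: from frames to Gaussians.* The first $d'$ rows $T$ of a uniform orthonormal pair in $\mathbb R^m$, with $m\ge d'+2$, have density proportional to $\det(I-T^TT)^{(m-d'-3)/2}$ on $\{\|T\|<1\}$ [Eaton, 1989, Chapter 7]. Take $m=N-O(1)$. Since $D^2=o(N)$, the density of $\sqrt N\,T$ is a constant times $(1+o(1))\gamma$ on any centered ball of squared radius $\Theta(D)$. Both laws give that ball mass $1-o(1)$, so the constant is $1+o(1)$. In particular, the denominator of $r(w')$ is $(1+o(1))\gamma(w)$.

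For the numerator, consider the event
$$\|\Omega^T\Pi\Omega/N-I\|\le N^{-1/3},\qquad\|Q^T\Omega\|_F^2\le D .$$
By Hoeffding's inequality and a net of size $5^{2d}$, it fails with probability at most $e^{-c_1D}$ for a constant $c_1>0$. Condition on $C$ and on $\Omega$ in this event. Then $Q^TF$ has the law of
$$Q^T\hat\Omega C+(I-Q^T\hat\Omega\hat\Omega^TQ/N)^{1/2}\,\sqrt N\,T\,(I-C^TC)^{1/2},$$
with $m=N-3$. The shift is within $O(N^{-1/3}\sqrt D)$ of $\sqrt{1-\eta}\,Q^T\Omega$. The linear map applied to $\sqrt N\,T$ is within $O(D/N)$ of $\sqrt\eta$ times the identity. These errors, and the move from $w$ to $w'$, change the log-density by $O(N^{-1/3}D+D^2/N)=o(1)$. So the numerator of $r(w')$ is at least
$$(1-o(1))\big(p(w)-\eta^{-d}e^{-c_1D}\big).\tag{8}$$

*Step 2: a local limit estimate.* Regard the rows $Q_j$ and $\Omega_j$ as column vectors, and let
$$Y=\sqrt\eta\,\Xi'+\sqrt{1-\eta}\sum_{j\notin J}Q_j\Omega_j^T,$$
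where $\Xi'\in\mathbb R^{d'\times2}$ is an independent standard Gaussian. The covariance $\mathcal C$ of $Y$ satisfies $\eta I\preceq\mathcal C\preceq I$. We show that for $\|y\|_F^2=O(D)$, the density of $Y$ at $y$ is $1+o(1)$ times that of $\mathcal N(0,\mathcal C)$.

Let $M(\zeta)=\mathbb Ee^{\langle\zeta,Y\rangle}$, with the pairing extended bilinearly to complex $\zeta$. If $\|\zeta\|_F^2=O(D)$, then $\|Q_j^T\zeta\|\le\sqrt\lambda\,\|\zeta\|_F=o(1)$ for $j\notin J$. Expanding each factor of $M$ gives
$$\log M(\zeta)=\tfrac12\langle\zeta,\mathcal C\zeta\rangle+O(\sqrt\lambda\,\|\zeta\|_F^3)=\tfrac12\langle\zeta,\mathcal C\zeta\rangle+o(1).$$
Put $\zeta_0=\mathcal C^{-1}y$. Fourier inversion for the exponentially tilted law shows that the density of $Y$ at $y$ is
$$(2\pi)^{-2d'}\int e^{-\langle\zeta_0+\mathrm it,\,y\rangle}M(\zeta_0+\mathrm it)\,dt .$$

Divide the integrand by $e^{-\langle y,\mathcal C^{-1}y\rangle/2}$. For $\|t\|_F^2\le D$, the result is $(1+o(1))e^{-\langle t,\mathcal Ct\rangle/2}$. For all $t$ its modulus is at most $2e^{-\eta\|t\|_F^2/2}$, because $|M(\zeta_0+\mathrm it)|\le M(\zeta_0)e^{-\eta\|t\|_F^2/2}$. The region $\|t\|_F^2>D$ thus contributes at most $e^{O(d)-\eta D/4}=o(1)$, both to this integral and to the Gaussian one. The full Gaussian integral is at least 1, which proves the estimate.

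*Step 3: conclusion.* Condition on the heavy rows of $\Omega$. Their contribution to $Q^T\Omega$ has squared norm at most $D$, except with probability $e^{-c_1D}$. Step 2 then gives
$$p(w)\ge(1-o(1))\big(p_J(w)-\eta^{-d}e^{-c_1D}\big).$$
By (7) and $D_0=o(D)$, the subtracted terms here and in (8) are $o(p_J(w))$. Dividing by $\gamma(w)$ proves (6). ∎

### B.4 Decoupling the heavy rows

Write $\mathbf U$, $\mathbf P$ and $\mathbf\Pi$ for the direct sums over $i$ of $U_i\otimes I_2$, $Q_iQ_i^T\otimes I_2$ and $\Pi\otimes I_2$. Set
$$K=\mathbf U^T\Sigma_V\mathbf U-\mathbf\Pi,\qquad\Delta=\mathbf PK\mathbf P .$$
The matrix $\Delta$ has rank $O(d)$ and is determined by the transcript. We claim that, under the null law,
$$\big\|\,\mathbb E[K\mid\text{transcript}]-\Delta\,\big\|=O(d/N).\tag{9}$$
To see this, average over independent rotations of the unrevealed subspaces. This leaves $\Delta$ unchanged and removes every other part of $K$ except the diagonal blocks on those subspaces. Each such block becomes the identity tensored with its normalized $2\times2$ partial trace. Over all of $\mathbf 1^\perp$ the partial trace is $NI-(N-1)I=I$, and the revealed subspace accounts for $O(d)$ of it. This proves (9).

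Let $s=O(d/\lambda)$ be a fixed upper bound on $2\sum_i|J_i|$. Let $\|K\|_{(s)}$ be the maximum of $|a^TKa|$ over unit vectors with at most $s$ nonzero entries.

For fixed $a$, the quantity $a^TKa$ has mean $O(1/N)$, by the same averaging with nothing revealed. It is an $O(1)$-Lipschitz function of $(U_i)$ in the Frobenius metric. It involves each $U_i$ on only two vectors, so we may take the $U_i$ uniform in $SO(N-1)$. On a product of these groups, such a function deviates from its mean by $t$ with probability at most $2e^{-c_2Nt^2}$ [Meckes, 2019, Chapter 5]. A net of size $(O(N))^s$ gives
$$\mathbb E\|K\|_{(s)}=O\big(\sqrt{s\log N/N}\big).$$
By (9), Jensen's inequality and Markov's inequality, with high probability
$$\|\Delta\|_{(s)}\le\kappa:=\log N\sqrt{s\log N/N}=N^{-3/14+o(1)} .$$
Fix such a transcript, and note that $\kappa d=o(1)$.

Let $w_i=Q_i^TU_i^TV_i$ and $w=(w_i)$. The argument of $r_i$ in (5) is $w_i(V_i^TV_i/N)^{-1/2}$. By Bernstein's inequality for Gaussian quadratic forms, $\|V_i^TV_i/N-I\|\le N^{-1/3}$ except with probability $O(e^{-c_3N^{1/3}})$. Both parts of (6) now give
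$$\mathcal L\ge(1-o(1))\,\mathbb E\Big[\prod_iq_i(w_i);\ \|w\|_F^2\le D_0\Big]-o(1).\tag{10}$$

Let $M_i=Q_iw_i+(I-Q_iQ_i^T)\Xi_i$, with independent standard Gaussian $\Xi_i$. The joint covariance of the $M_i$ is $I+\Delta$. Collect their heavy rows in a vector $h=(h_{ij})_{j\in J_i}$. Its covariance is $I+\Delta'$, where $\|\Delta'\|\le\kappa$ and $\Delta'$ has rank $O(d)$. By the definition of $q_i$,$$\prod_iq_i(w_i)=\mathbb E\Big[\prod_{i,j}\rho_i(h_{ij})\ \Big|\ w\Big].$$

Let $\mu$ be the law with density $\gamma(h)\prod_{i,j}\rho_i(h_{ij})$. It has mean 0 and covariance $I$. Let $\ell$ be the density of $\mathcal N(0,I+\Delta')$ relative to $\gamma$. The expectation in (10) equals
$$\int\ell(h)\,\Pr\big[\|w\|_F^2\le D_0\mid h\big]\,d\mu(h).$$

Both factors tend to 1 in $\mu$-probability. For the first,
$$-2\log\ell(h)=\log\det(I+\Delta')+h^T\big((I+\Delta')^{-1}-I\big)h,$$
so $\int|\log\ell|\,d\mu=O(\kappa d)=o(1)$.

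For the second, $(w,h)$ is jointly Gaussian with bounded covariance, $\mathrm{Cov}(h)\succeq I/2$, and $w$ has dimension $O(d)$. The conditional mean of $w$ is therefore a linear function of $h$ with squared Frobenius norm $O(d)$. The conditional covariance has trace $O(d)$. Hence $\int\mathbb E[\|w\|_F^2\mid h]\,d\mu=O(d)=o(D_0)$, and Markov's inequality applies.

It follows that $\mathcal L\ge1-o(1)$, which proves Lemma 7. ∎

## C Results on optimality and exactness

### C.1 The two examples

The map $X_i\mapsto U_i^TX_i$ preserves all block averages in (1) and (2). Hence $W$ and $W^U$ have the same value $\overline{\mathrm{SDP}}$.

*Widenings.* Invariance is immediate. Each $H_\theta$ is orthogonally equivalent to a fixed matrix tensored with $I_N$, so every eigenvalue has multiplicity at least $N$.

A solution of the template's SDP, repeated across each block, solves the widening's SDP. Conversely, when all $U_i=I$, reading a block-averaged solution at one uniformly random position gives a solution for the template. So for a widening, both $\mathrm{SDP}$ and $\overline{\mathrm{SDP}}$ equal the template's SDP value.

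*Centered Gaussian networks.* Invariance is again immediate. On $\mathbf 1^\perp$ the layers are independent square Gaussian matrices. We use strong convergence [Haagerup and Thorbjørnsen, 2005, Schultz, 2005]. For a fixed self-adjoint polynomial with matrix coefficients in such normalized matrices and their transposes, the empirical spectral distribution converges, and the extreme eigenvalues converge to the ends of its support. This gives the no-outlier property on $\mathcal V=\bigoplus_i\mathbf 1^\perp$.

On $\mathcal V^\perp$ we have $W=0$, so the remaining eigenvalues are the numbers $\theta_{i1}$. Let $x\in\mathcal V$ be a unit vector supported on block $i$. If there is a next layer, choose $x$ to be its least right singular vector on $\mathbf 1^\perp$. The least singular value tends to 0, so $H_\theta(x)=\theta_{i1}+o(1)$. Thus $\mathcal V^\perp$ adds no outliers.

### C.2 Proof of Theorem 1

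Choose a small $\eta>0$. In this subsection, constants in $O(\cdot)$ depend on the ensemble but not on $\eta$.

Suppose the claim fails by a fixed amount for infinitely many $N$. By invariance, we may sample the network as $W^U$ with independent uniform $U_i$. Conditioning on $W$ gives a deterministic sequence of matrices $W$ with three properties:

- Their norms are $O(1)$.
- They have the no-outlier property with tolerance $\eta$ and a common $\alpha$, for every $\theta$ in a finite $\eta$-net of the unit sphere.
- Over $U$ and the verifier's randomness, $\Pr[B<\overline{\mathrm{SDP}}-\delta]$ exceeds $\beta$ by a fixed amount.

**Step 1: spreading out an optimal solution.** Take an optimal block-averaged solution $X$ for $W$. Let $m_i$ be the average of $\mathbb EX$ over block $i$, and put $m_i'=\sum_jw_{ij}m_j+b_i$. For input blocks, set $Z_i=0$ and $m_i'=0$. Let $\Sigma^*$ be the second-moment matrix of $(X_i-m_i\mathbf 1)_i$.

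For a vector $Y$ with second-moment matrix $\Sigma$, define
$$\Gamma_i(\Sigma)=\tfrac1N\,\mathbb E\,\big((WY)_i\ \ Y_i\big)^T\big((WY)_i\ \ Y_i\big)\in\mathbb R^{2\times2}.$$
Read at a uniformly random position, $(Z_i,X_i)$ has mean $(m_i',m_i)$ and covariance $\Gamma_i(\Sigma^*)$, and it satisfies (1) or (2). The execution at $\bar x_0$ is constant on blocks. Applying Lemma 4(a) layer by layer therefore gives $m_i=O(1)$ and $\mathrm{tr}\,\Sigma^*=O(N)$.

For each $\theta$ in the net, intersect $\mathcal V$ with the span of the eigenvectors of $H_\theta$ whose eigenvalues are within $\eta$ of the largest. For large $N$ the intersection has dimension at least $\alpha N/2$. Let $\Sigma_\theta$ be the projection onto it, scaled to have trace $\mathrm{tr}\,\Sigma^*$. Then $\|\Sigma_\theta\|=O(1/\alpha)$ and
$$\mathrm{tr}(H_\theta\Sigma_\theta)/N\ge\mathrm{tr}(H_\theta\Sigma^*)/N-O(\eta).$$

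The quantity $\mathrm{tr}(H_\theta\Sigma)/N$ is the inner product of $\theta$ with the vector of distinct entries of the $\Gamma_i(\Sigma)$. So no unit vector separates $\Gamma(\Sigma^*)$ from the convex hull of the $\Gamma(\Sigma_\theta)$ by more than $O(\eta)$. Some convex combination $\Sigma$ of the $\Sigma_\theta$ therefore satisfies $\|\Gamma_i(\Sigma)-\Gamma_i(\Sigma^*)\|=O(\eta)$ for all $i$.

Draw $Y\sim\mathcal N(0,\Sigma)$ and independent standard Gaussian $\Xi_i\in\mathbb R^{N\times2}$. Set
$$G_i=\big((WY)_i\ \ Y_i\big)+\sqrt\eta\,\Pi\Xi_i,\qquad \tilde\Gamma_i=\mathbb EG_i^TG_i/N,\qquad V_i=G_i\tilde\Gamma_i^{-1/2}.$$
Since $W$ preserves $\mathcal V$ and $\tilde\Gamma_i\succeq\eta I/2$, the $V_i$ satisfy the hypotheses of Lemma 7.

**Step 2: local realizations.** Pass to a subsequence on which $m$ and $\Gamma(\Sigma^*)$ converge. Apply Lemma 6 to the limits. For each block this gives a fixed, finitely supported row vector $R_i$, lying on the graph of ReLU or on $\{0\}$ times the input interval. For large $N$, its mean and its covariance $S_i$ are within $O(\eta)$ of $(m_i',m_i)$ and $\tilde\Gamma_i$.

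Write $R_i=\mathbb ER_i+\omega_iS_i^{1/2}$, where $\omega_i$ is finitely supported with mean 0 and covariance $I$. If $S_i$ is singular, use independent signs in its kernel. Let $\nu_i$ be the law of $\omega_i$.

**Step 3: the planted attack.** Draw $U$ and $\Omega$ from Lemma 7, and define
$$x_i^\circ=m_i\mathbf 1+U_i^TY_i,\qquad z_i^\circ=m_i'\mathbf 1+U_i^T(WY)_i .$$
Then $z^\circ=W^Ux^\circ+b$ on the hidden blocks. The objective evaluated at $x^\circ$ is $\sum_ic_im_i=\overline{\mathrm{SDP}}$.

We have $\|\tilde\Gamma_i^{1/2}-S_i^{1/2}\|\le\|\tilde\Gamma_i-S_i\|^{1/2}=O(\sqrt\eta)$. With Lemma 7(a), this shows that with high probability
$$\big\|(z_i^\circ\ \ x_i^\circ)-\mathbf 1\,\mathbb ER_i-\Omega_iS_i^{1/2}\big\|_F=O(\sqrt{\eta N}).$$
Every row of $\mathbf 1\,\mathbb ER_i+\Omega_iS_i^{1/2}$ lies in the support of $R_i$. So $\|x_i^\circ-\mathrm{ReLU}(z_i^\circ)\|=O(\sqrt{\eta N})$ on hidden blocks, and the input part of $x^\circ$ is within $O(\sqrt{\eta N})$ of the box.

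Project this input onto the box and run the network $W^U$. By induction on layers, its activations are within $O(\sqrt{\eta N})$ of $x^\circ$. The output weights have norm $O(N^{-1/2})$. For small enough $\eta$, the planted network therefore has $\mathrm{OPT}\ge\overline{\mathrm{SDP}}-\delta$ with high probability.

By soundness, $\Pr[B<\overline{\mathrm{SDP}}-\delta]\le\beta+o(1)$ under the planted law. The verifier's initial data do not depend on $U$. Each pass can be simulated from the fixed $W$ and $O(1)$ products with the $U_i$ and $U_i^T$. Lemma 7(b) thus gives the same bound under the null law, a contradiction. ∎

### C.3 Proof of Theorem 2

**(a)** Inputs that are constant on blocks attain the template's optimum. By C.1, every widening then has $\mathrm{SDP}=\mathrm{OPT}$. Since $\Lambda$ does not depend on $N$, Theorem 3 applies.

For (b) and (d) we use a standard cap estimate. A uniform direction in $\mathbf 1^\perp$ is within angle $\tau$ of a given line with probability at most $(C\tau)^{N-2}$, where $C$ is an absolute constant.

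**(b)** An admissible $A$ can have any mean between $|\mathbb EZ|$ and $\|Z\|_{\mathbb E}$, and no other. So the template's SDP value is the maximum, over inputs $X$ satisfying (1), of
$$\Phi(X)=\sum_{c_i>0}c_i\frac{\mathbb EZ_i+\|Z_i\|_{\mathbb E}}2+\sum_{c_i<0}c_i\,\mathrm{ReLU}(\mathbb EZ_i).$$

For a small fixed $\tau$, a union bound shows that the following event has high probability. For every hidden $i$ and all sign vectors $\xi,\xi_j\in\{\pm1\}^N$, the vector
$$v=\Pi U_i^T\sum_jw_{ij}\epsilon_jU_j\xi_j$$
makes an angle of at least $\tau$ with the line through $\Pi\xi$, whenever both vectors are nonzero.

Suppose that on this event, along some subsequence, inputs $x$ attain values tending to $\mathrm{SDP}$. Read $(U_jx_j)_j$ at a uniformly random position. This gives an $X$ satisfying (1), and each term of $\Phi(X)$ bounds the contribution of the corresponding block. Pass to a limit of the moments, which maximizes $\Phi$.

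In the limit, some $i$ with $c_i>0$ has $\mathrm{Var}\,Z_i>0$. Otherwise $\Phi(X)=\phi(\mathbb EX)$, and the template's SDP would be exact. The bound for this block is asymptotically tight, so the average of $|z_i|$ approaches its root mean square. Hence $z_i$ is within $o(\sqrt N)$ of a multiple of a sign vector $\xi$.

For every $j$ with $w_{ij}\ne0$, constraint (1) is tight in the limit, since otherwise independent noise on $X_j$ would increase $\Phi$. Hence $x_j$ is within $o(\sqrt N)$ of $\bar x_{0,j}\mathbf 1+\epsilon_j\xi_j$ for a sign vector $\xi_j$.

The corresponding $v$ is within $o(\sqrt N)$ of $\Pi z_i$. It therefore has norm $\Theta(\sqrt N)$ and is within $o(\sqrt N)$ of a multiple of $\Pi\xi$, which contradicts the event. So with high probability $\mathrm{SDP}-\mathrm{OPT}$ is at least a positive constant, and Theorem 1 gives hardness.

**(c)** We show that (3) is equivalent to exactness for the template. Sufficiency is due to Dvijotham et al. [2019], and we include a short proof.

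Put $u=X-x^*$. Use $\|Z_i\|_{\mathbb E}\le(s_i^2+\mathbb EZ_i^2)/(2s_i)$ when $c_i>0$, and the tangent to ReLU when $c_i<0$. Under (3) this gives
$$\Phi(X)-\phi(x^*)\le g^T\mathbb Eu+\sum_{c_i>0}\frac{c_i\,\mathbb E(W_1u)_i^2}{4s_i}\le\sum_j\Big(g_j\mathbb Eu_j+\frac{|g_j|\,\mathbb Eu_j^2}{2\epsilon_j}\Big).$$
If $g_j\ne0$, then $x_j^*=\bar x_{0,j}+\epsilon_j\,\mathrm{sgn}\,g_j$, and (1) makes the $j$th term nonpositive.

Conversely, let $M$ be the matrix in (3), and suppose $v^TMv<0$. Start from $x^*+t\xi v$ with a random sign $\xi$. Move each boundary coordinate inward by $\epsilon_j-(\epsilon_j^2-t^2v_j^2)^{1/2}$. For small $t>0$ the resulting $X$ satisfies (1), and
$$\Phi(X)=\phi(x^*)-\tfrac12t^2v^TMv+O(t^4)>\phi(x^*).$$
Now apply (a) and (b).

**(d)** Let $M=\max\{\|z_L(x)\|/\sqrt N:\|x\|\le\sqrt N\}$. With high probability $M$ is at least a positive constant. Indeed, on a fixed nearly balanced sign input, each pre-activation is conditionally an isotropic Gaussian on $\mathbf 1^\perp$ with variance $\Theta(1)$.

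Take an execution attaining $M$, and replace its last activation by $(z_L+M\mathbf 1)/2$. This satisfies the block-averaged constraints, so $\overline{\mathrm{SDP}}\ge M/2$.

Since $\mathbf 1^Tz_L=0$, we have $\phi(x)=\max_\xi\langle\xi,z_L(x)\rangle/(2N)$, with the maximum over sign vectors. For each fixed $x$, the vector $z_L(x)$ is zero or has a uniform direction in $\mathbf 1^\perp$. A union bound over $4^N$ pairs gives a fixed $\tau>0$ such that, with high probability, $\phi\le(M/2)\cos\tau$ at every vertex of the cube.

Now let $x$ be any point of the cube. If $\|x\|^2\le(1-t)N$, homogeneity gives $\phi(x)\le\sqrt{1-t}\,M/2$. Otherwise $x$ is within $\sqrt{tN}$ of a vertex, so $\phi(x)\le(M/2)\cos\tau+O(\sqrt t)$. For small fixed $t$, both bounds are below $M/2$ by a constant. Theorem 1 completes the proof. ∎

## D Proof of Theorem 3

The case $\Lambda=0$ is trivial. Otherwise, rescale the layers so that $\|W_k\|=\|c\|=\|\epsilon\|=1$. One pass gives the values $\bar z,\bar x$ at the center of the box. Set
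$$R=L+2,\qquad K=4R^2/\delta,\qquad\tau=\delta^2/(64R^2),\qquad\zeta=\tau/(2R).$$

We use variables $y=(y_0,u)\in\mathbb R^{n+1}$, representing $(1,X-\bar x)$. For a hidden neuron $i$ in layer $k$, define the linear forms $d_i=(W_ku_{k-1})_i$ and $e_i=2u_i-d_i$. By (1) and Lemma 4(a), the following quadratic forms have nonnegative expectation under every SDP solution:
$$y_0^2-\|y\|^2/R,\tag{11}$$
$$\epsilon_j^2y_0^2-u_j^2\qquad(j\text{ an input}),\tag{12}$$
$$\big(d_i-(t-\bar z_i)y_0\big)^2-\big(e_i-(|t|-|\bar z_i|)y_0\big)^2\qquad(t\in\mathbb R).\tag{13}$$
For (11), note that $\|X_k-\bar x_k\|_{\mathbb E}\le1$ for every $k$.

### D.1 Choosing a cut

Given $\hat Y\succeq0$ of trace 1, we choose a form $Q$ with $\langle Q,\hat Y\rangle\le-\zeta$.

If $\hat Y_{00}<1/(2R)$, take (11). Otherwise $\hat Y/\hat Y_{00}$ is the moment matrix of some $(1,X-\bar x)$ with $\|X-\bar x\|_{\mathbb E}^2\le2R$. Let $v_j\ge0$ be its violation of (12). For a hidden neuron $i$, let $\sigma_i$ be the standard deviation of $Z_i$, and let $v_i\ge0$ be the largest violation of (13) over $|t-\mathbb EZ_i|\le K\sigma_i$. The violation is affine on each side of $t=0$, so it suffices to test three values of $t$.

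- If $\sum v>\tau$, let $Q$ be the sum of the violated forms, using the maximizing $t_i$ for each neuron.
- If $\sum v\le\tau$, *record* the value $\mathbb E\,c^TX_L+\tau$, and take the objective cut $Q=y_0\,c^Tu_L-(\mathbb E\,c^Tu_L+\tau)y_0^2$.

In both cases $\langle Q,\hat Y\rangle\le-\tau\hat Y_{00}\le-\zeta$.

The vector $(t_i-\bar z_i)_i$ has norm at most $(K+1)\sqrt{2R}$. So every cut can be written as
$$Q(y)=\sum_\ell a_\ell\,\ell(y)^2+y_0\langle h,y\rangle,\qquad|a_\ell|\le1,\quad\|h\|\le M,\quad\|Q\|\le M,\tag{14}$$
for a common $M=O(K^2R)$. Here $\ell$ ranges over the coordinates of $y$ and the forms $d_i,e_i$. These satisfy $\sum_\ell\ell(y)^2\le11\|y\|^2$.

### D.2 Recorded values are at most $\mathrm{SDP}+\delta$

Suppose $\sum v\le\tau$. Shrink each violating input toward its center until it satisfies (1). This moves $X_0$ by at most $\sqrt\tau$ in $\|\cdot\|_{\mathbb E}$.

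Now go through the layers in order. At each neuron, use Lemma 5 to make $A=2X-Z$ admissible for the old $Z$. Then use Lemma 4(b) to move to the corrected $Z'$. The corrected activation $X'$ satisfies
$$\|X'-X\|_{\mathbb E}\le\|Z'-Z\|_{\mathbb E}+\tfrac12\big(\sigma_i/K+3\sqrt{v_i}\big).$$
By Minkowski's inequality, each layer adds at most $\frac12(\sqrt{2R}/K+3\sqrt\tau)$ to the error. The final error is at most $R^2/K+2R\sqrt\tau=\delta/2$. By Lemma 4(c), the recorded value is at most $\mathrm{SDP}+\delta/2+\tau\le\mathrm{SDP}+\delta$.

### D.3 Soundness and cost

Let $a=\zeta/(4M^2)$ and $T=\lceil16M^2\zeta^{-2}\log(n+1)\rceil$. In round $r=1,\dots,T$, put
$$H_r=a\sum_{r'<r}Q_{r'},\qquad Y_r=e^{H_r}/\mathrm{tr}\,e^{H_r}.$$
The Golden–Thompson inequality gives $\mathrm{tr}\,e^{H_{r+1}}\le(1+a\langle Q_r,Y_r\rangle+a^2M^2)\,\mathrm{tr}\,e^{H_r}$. Iterating,
$$\lambda_{\max}\Big(\frac1T\sum_rQ_r\Big)\le\frac1T\sum_r\langle Q_r,Y_r\rangle+\frac\zeta2.\tag{15}$$

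Since $\|H_r\|=O((M/\zeta)\log n)$, a Taylor polynomial $p$ for $e^{x/2}$ of degree $O((M/\zeta)\log n)$ makes $\tilde Y=p(H_r)^2/\mathrm{tr}\,p(H_r)^2$ lie within $\zeta/(12M)$ of $Y_r$ in trace norm. Apply $p(H_r)$ to $s$ independent standard Gaussian vectors. Let $\hat Y_r$ be the empirical second-moment matrix of the results, normalized to trace 1. Obtain $Q_r$ from $\hat Y_r$ as in D.1.

To bound the sampling error, write $\hat Y_r=Y'/\mathrm{tr}\,Y'$, where $Y'$ is the empirical second-moment matrix of $s$ samples from $\mathcal N(0,\tilde Y)$. Gaussian fourth moments give
$$\mathbb E\sum_\ell|\ell^T(Y'-\tilde Y)\ell|\le11\sqrt{2/s},\qquad\mathbb E|\mathrm{tr}\,Y'-1|\le\sqrt{2/s}.$$
They also show that the zeroth column of $Y'-\tilde Y$ has expected norm at most $\sqrt{3/s}$. These estimates control all forms (14) simultaneously. So some $s=O(M^2/\zeta^2)$ ensures $\mathbb E|\langle Q_r,\hat Y_r-Y_r\rangle|\le\zeta/6$, even though $Q_r$ depends on the sample.

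By Markov's inequality, with probability at least $2/3$ the average of these errors is below $\zeta/2$. Then (15) shows that $\sum_rQ_r$ is negative definite. An optimal SDP solution must therefore give negative expectation to some $Q_r$. This can only be an objective cut, so $\mathrm{SDP}$ is below a recorded value.

Repeat the procedure $O(\log(1/\beta))$ times and output the largest recorded value, or $\phi(\bar x_0)$ if there is none. By D.2 the output never exceeds $\mathrm{SDP}+\delta$, and it is at least $\mathrm{SDP}$ with probability at least $1-\beta$.

Each $H_r$ is stored through its accumulated coefficients in (14). A product with it costs $O(1)$ passes and $O(n)$ further operations. Choosing a cut requires only $O(n)$ moments, which can be accumulated one sample at a time. One run takes $O((M/\zeta)^5\log^2n)$ passes, and $M/\zeta=\mathrm{poly}(L/\delta)$. ∎
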